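\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\def\qed{\hfill\ensuremath{\square}}

\title{\LARGE \bf The Exact Capture Fraction of a Turret with Finite Range,\\ Service Time and Energy against Dense Uniform Raids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A turret with finite range, non-zero service time and, optionally, an energy budget defends a perimeter in a planar cone against radially moving intruders. We determine the largest fraction of intruders that it can capture in a long raid spread uniformly over angle and time, in the limit where the arrival rate $\lambda$ grows and the load ($\lambda$ times the service time) is fixed. The answer is explicit. It covers every intruder speed, turning speed, load and budget, provided that the range extends beyond the perimeter but not to the release boundary, and that the cone is not a full disk. In the offline version, we prove that no schedule exceeds this fraction. In the online version, we prove that a sweep attains it, pausing at the edges of the cone when the budget binds. Both bounds hold for each individual input, with an error proportional to its discrepancy. For Poisson arrivals, the long-run error is $O(\lambda^{-1/2}\log^{3/4}\lambda)$. Without an energy budget, we also obtain the asymptotically exact threshold for perfect defense against an adversary that chooses angles freely but has a bounded release rate and small bursts.
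\end{abstract}

\section{Introduction}
This work asks how much of a sustained attack a single turret can stop. Intruders enter a planar cone and move radially toward a perimeter. The turret turns at bounded speed, reaches only a finite distance, and must hold still for a service time in order to capture an intruder. Time spent capturing therefore delays its return to other headings, where intruders may be about to breach.

Perimeter and turret defense are often posed as differential games with a few known players \cite{review,akilan}. The model used here is due to Bajaj, Bopardikar, Von Moll, Torng and Casbeer \cite{source}. For the offline problem, they gave an exact algorithm when the range equals the perimeter radius. For the online problem with $N$ intruders, they showed that their Sweeping Turret algorithm (SiT) is $1$-competitive at low intruder speeds and that a second algorithm is $2$-competitive on a larger set of speeds. They also proved a lower bound of $N-1$ on an interval of speeds. Both favorable regimes vanish as $N$ grows, and their list of future directions includes weaker adversaries and energy constraints.

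The offline problem is a repairperson problem with equal time windows, for which constant-factor approximations are known \cite{fw}. Online ratios close to one are known when the windows are much longer than a tour of the whole space \cite{azar}. For random arrivals, dynamic vehicle routing has been studied with service times \cite{bvr}, with impatient demands \cite{pavone}, and with targets that move toward a boundary \cite{smith,radial}. Those works mainly give bounds, or policies within a constant factor of optimal in limiting regimes. Sweeping servers on a line are classical in queueing and disk scheduling \cite{cg,ckr}, where requests do not expire. The patrolling game on a segment is solved in \cite{pipeline}, for a single attack and without service time. To our knowledge, the optimal capture fraction with both a positive window and a positive service time has not been determined.

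Our main contribution is to determine it for dense uniform raids. Let $\mu$ be the load. Let $w$ be the time that an intruder spends in range divided by the time that the turret needs to cross the cone. Without an energy budget, the limiting optimal fraction is $1$ if $w(1-\mu)\ge2$. Otherwise it is
\begin{equation}\label{eq:closed}
\frac{p-2}{\mu p},\quad\text{where}\quad
\frac2\mu\ln\frac{2+\mu\hat p}{2+\mu w}+\frac{|p-2w|}{2+\mu\hat p}=1,
\end{equation}
$p>w$ and $\hat p=\min\{p,2w\}$. SiT attains this value. It is thus asymptotically $1$-competitive on such raids at every intruder speed, including speeds at which most intruders breach. With an energy budget, the optimum is attained by adding a pause at each edge (Theorem~\ref{thm:main}). Against arbitrary angles, a bounded release rate and small bursts, the condition $w(1-\mu)\ge2$ remains the threshold for perfect defense (Theorem~\ref{thm:worst}). We do not determine the worst-case competitive ratio for unrestricted inputs.

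The main difficulty is the offline bound. A schedule may reverse anywhere, oscillate at several scales, or postpone captures to a later pass. Each choice changes the revisit times, which in turn change the amount of service. We give two arguments, for sweep periods above and below twice the window length. The first removes oscillations in the order used in rainflow counting \cite{rychlik}. The second weights service by its distance from the nearest edge.

Section~\ref{sec:problem} states the problems. Section~\ref{sec:offline} proves the offline bound, Section~\ref{sec:online} analyzes the online algorithms, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:problem}
\subsection{Model}
The environment is a cone of unit radius and half-angle $\theta<\pi$, with a perimeter at radius $\rho$. Intruders appear at radius $1$ and move inward at speed $v$. The turret sits at the apex and turns within the cone at angular speed at most $\omega$. It has range $r>\rho$ and service time $\Delta>0$. To capture an intruder, it \emph{locks on} to the intruder's heading and stays there for time $\Delta$. At the end of this time, the intruder must be at a radius in $[\rho,r]$. Intruders are served one at a time. We assume that $r+\Delta v\le1$, so that an intruder is visible as soon as a lock-on is possible.

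Measure headings in units of turning time, and put
\[
L=\frac{2\theta}{\omega},\qquad W=\frac{r-\rho}{v}.
\]
The turret's heading $\gamma(t)\in[0,L]$ is then a $1$-Lipschitz function. An intruder is a point $(x,s)$, where $x$ is its heading and $[s,s+W]$ is the \emph{window} in which a lock-on may begin. An \emph{input} $\mathcal I$ is a finite collection of such points in $[0,L]\times[0,T)$, where $T$ is a positive integer. We write $m_{\mathcal A}$ for the number of captures that algorithm $\mathcal A$ completes during $[0,T]$, and $m_{\mathcal O}$ for the offline optimum.

Let $Q$ be the total service time and $V$ the total variation of $\gamma$. The energy budget is
\begin{equation}\label{eq:budget}
c_1Q+c_2V\le ET,
\end{equation}
where $c_1,c_2\ge0$ and $E>0$. The model of \cite{source} has $c_1=c_2=0$.

\subsection{Problem statements}
We compare the input with a uniform raid of rate $\lambda\ge2$. The \emph{load} is $\mu=\lambda\Delta$, and $a=\mu/L$ is the service demand per unit of area in the $(x,s)$ plane. All constants in $O(\cdot)$ depend only on $L,W,\mu,c_1,c_2$ and $E$.

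\begin{definition}[Discrepancy]
A Borel subset of the strip $[0,L]\times\mathbb R$ is \emph{simple} if its boundary in the strip is covered by five curves, each of which is either the graph $x=f(s)$ of a $1$-Lipschitz function or a segment on which $s$ is constant. For $i\in\mathbb Z$, let $B_i=[0,L]\times[i,i+1)$ and
\[
\epsilon_i=\sup_{S\text{ simple}}\Big|\frac{\#(\mathcal I\cap S\cap B_i)}{\lambda}-\frac{|S\cap B_i|}{L}\Big|,
\]
where $|\cdot|$ denotes area. The \emph{discrepancy} of $\mathcal I$ is $\varepsilon=(1+\sum_{i=0}^{T-1}\epsilon_i)/T$.
\end{definition}

Note that $\epsilon_i=1$ for $i<0$ and for $i\ge T$, and that $\varepsilon T\ge1$. Every bounded simple set $S$ satisfies
\begin{equation}\label{eq:disc}
\big|\Delta\,\#(\mathcal I\cap S)-a|S|\big|\le\mu\sum_{i:\,B_i\cap S\ne\emptyset}\epsilon_i .
\end{equation}

\textbf{Problem P1:} \emph{Determine $m_{\mathcal O}/(\lambda T)$ up to an error $O(\varepsilon)$.}

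\textbf{Problem P2:} \emph{Design an online algorithm that attains the same value, and determine when perfect defense is possible if only the release rate and burst size are restricted.}

\section{Fundamental Limit for P1}\label{sec:offline}
Throughout, $\overline g=\min\{g,W\}$.

\subsection{Periodic sweeps}
We first define the candidate value. Picture a turret that sweeps from edge to edge with period $P$, serves a continuous flow of intruders, and rests for time $d$ at each edge. Let $G(y)$ be the time that it takes to go from distance $y$ to an edge and back. The two passes through that heading find intruders from time intervals of lengths $\overline{G}$ and $\overline{P-G}$. This suggests the equation
\begin{equation}\label{eq:ode}
G'=2+a\overline{G}+a\,\overline{P-G},\qquad G(0)=d.
\end{equation}

\begin{lemma}\label{lem:profile}
For each $d\ge0$ there is a unique $P=P(d)>2d$ such that
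\begin{equation}\label{eq:period}
\int_d^{P-d}\frac{dg}{2+a\overline g+a\,\overline{P-g}}=L,
\end{equation}
and it is continuous in $d$. The solution of \eqref{eq:ode} is increasing on $[0,L]$ and satisfies $G(L-y)=P-G(y)$ and
\begin{equation}\label{eq:work}
P-2L-2d=2a\int_0^L\overline{G}(y)\,dy .
\end{equation}
\end{lemma}
\begin{proof}
Put $u=P-2d$ and $g=d+ut$ with $t\in[0,1]$. The integrand becomes $u$ divided by a function of $u$ that is concave, bounded and at least $2$. It is therefore strictly increasing in $u$, from $0$ to $\infty$, and jointly continuous in $u$ and $d$. This proves the claims about $P$. By \eqref{eq:period}, $G(L)=P-d$. The function $P-G(L-y)$ then also solves \eqref{eq:ode}, so it equals $G(y)$. Integrating \eqref{eq:ode} gives \eqref{eq:work}. \qed
\end{proof}

The capture fraction and the power of this sweep are
\begin{equation}\label{eq:F}
F(d)=\frac{P-2L-2d}{\mu P},\quad
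\mathcal E(d)=c_1\mu F(d)+\frac{2c_2L}{P}.
\end{equation}
By \eqref{eq:work}, $\mathcal E(d)\to0$ as $d\to\infty$. Define
\[
d^*=\min\{d\ge0:\mathcal E(d)\le E\},\qquad F^*=F(d^*).
\]
For $d=0$, put $w=W/L$ and $p=P/L$. Then $P\le W$ exactly when $w(1-\mu)\ge2$, and in that case $F(0)=1$. Otherwise $F(0)<1$ by \eqref{eq:work}, and evaluating \eqref{eq:period} gives \eqref{eq:closed}.

We will also use
\[
b=1+\frac{aW}{2},\qquad G_0(y)=\frac{2b}{a}(e^{ay}-1).
\]
As long as $G\le\min\{W,P-W\}$, equation \eqref{eq:ode} reads $G'=2b+aG$, so that
\begin{equation}\label{eq:edge}
G(y)=de^{ay}+G_0(y).
\end{equation}

\subsection{Excursions}
Fix any schedule. We may assume that, between captures, the turret turns directly to its next target at full speed and then rests, since this does not increase $V$. With $R$ denoting the resting time, $Q+V+R=T$. We write $dQ$, $dV$ and $dR$ for the corresponding parts of $dt$.

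Extend the path so that it starts with a rest of length $W$ at heading $0$ and ends at heading $0$. Join its two ends to make it closed. This changes $V$ and $R$ by $O(1)$.

Apart from finitely many exceptions, each heading $x$ is crossed finitely often and without a stop. The arcs between consecutive crossings are the \emph{excursions} at $x$, and $X(x)$ denotes the set of them. An excursion $\xi$ has a starting time $t_\xi$, a duration $g_\xi$, a turning time $V_\xi$, a resting time $R_\xi$, and a \emph{height} $h_\xi=\max_\xi|\gamma-x|$. The excursion through the joint is called \emph{outer}. It has $R_\xi\ge W$.

Let $\delta(t)=\mu\sum\epsilon_i$, where the sum is over those $B_i$ that contain a time in $[t-W,t+W]$. Each crossing starts one excursion and $|\dot\gamma|\le1$. Hence
\begin{equation}\label{eq:err}
\int_0^L\sum_{\xi\in X(x)}\delta(t_\xi)\,dx\le\int\delta(t)\,dt=O(\varepsilon T),
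\end{equation}
where the second integral is over the duration of the path.

\begin{lemma}\label{lem:exc}
(i) For every interval $J\subset[0,L]$, the service time at headings in $J$ is at most
\[
a\int_J\sum_{\xi\in X(x)}\overline{g_\xi}\,dx+O(\varepsilon T).
\]
(ii) Every excursion $\xi$ at $x$ satisfies
\begin{align}
\overline{g_\xi}&\le V_\xi+R_\xi+2aWh_\xi+\delta(t_\xi),\label{eq:crude}\\
\overline{g_\xi}&\le\int_\xi e^{a|\gamma-x|}(b\,dV+dR)+e^{aL}\delta(t_\xi).\label{eq:fine}
\end{align}
\end{lemma}
\begin{proof}
(i) A captured intruder $(x,s)$ has $x$ between the minimum and the maximum of $\gamma$ on $[s,s+W]$. Both are $1$-Lipschitz in $s$, so these points with $x\in J$ form a simple set. Its section at $x$ is the union of the intervals $[t-W,t]$ over the crossing times $t$. This union has length $\sum_{\xi\in X(x)}\overline{g_\xi}$. Now apply \eqref{eq:disc}.

(ii) Both bounds are immediate for the outer excursion. Otherwise, assume by symmetry that $\xi$ lies above $x$, and let $\xi'$ be its initial part of duration $\overline{g_\xi}$. Intruders served during $\xi'$ lie in $[x,x+h_\xi]\times[t_\xi-W,t_\xi+W]$. This gives \eqref{eq:crude}.

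For $y\ge x$, let $M(y)$ be the time that $\xi'$ spends above $y$. Let $\nu(y)$ be the number of crossings of $y$ in $\xi$. Intruders served above $y$ during $\xi'$ lie in the simple set
\[
\{(x',s):\ y<x'\le\max\{\gamma(t):t\in\xi'\cap[s,s+W]\}\}.
\]
The part of $\xi'$ above $x'$ has at most $\nu(x')/2$ components. The section of this set at $x'$ therefore has length at most $M(x')+W\nu(x')/2$. The integral of $\nu$ over $(y,L)$ is the turning time of $\xi$ above $y$. By \eqref{eq:disc},
\[
M(y)\le\int_{\xi\cap\{\gamma>y\}}(b\,dV+dR)+a\int_y^LM+\delta(t_\xi).
\]
Gr\"onwall's inequality, applied downward from $y=L$, gives \eqref{eq:fine}, because $M(x)=\overline{g_\xi}$. \qed
\end{proof}

\subsection{Two linear bounds}
The first bound will be tight when $P\ge2W$.

\begin{lemma}\label{lem:long}
Let $0\le z\le L/2$ satisfy $G_0(z)\le W$. Put $\widehat G(y)=G_0(y)$ for $y<z$ and $\widehat G(y)=W$ for $y\ge z$. Let
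\[
\alpha=\frac aL\int_0^L\widehat G,\qquad\beta=e^{az}-1 .
\]
Then $\beta\le\alpha$, and every schedule satisfies
\[
Q\le\alpha V+\beta R+O(\varepsilon T).
\]
\end{lemma}
\begin{proof}
We have $2b\beta=aG_0(z)\le aW$. Since $\widehat G=W$ on $[L/2,L]$, it follows that $\beta\le aW/2\le\alpha$.

Call an excursion \emph{low} if its height is less than $z$. Give a low excursion the value of the integral in \eqref{eq:fine}, and give every other excursion the value $W$. Let $\Phi$ be $a$ times the integral over $x$ of the total value of $X(x)$. By Lemma~\ref{lem:exc} and \eqref{eq:err}, $Q\le\Phi+O(\varepsilon T)$. Deleting the service periods does not change $\Phi$. It thus suffices to prove
\begin{equation}\label{eq:Phi}
\Phi\le\alpha V+\beta R
\end{equation}
for every closed path in $[0,L]$ made of finitely many unit-speed moves and rests.

We use the following observation. Take a connected piece of the path with range $[x_1,x_2]$, and put $\ell=x_2-x_1$. The headings outside this range at which the piece belongs to a low excursion lie in
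\begin{equation}\label{eq:shadow}
[x_1-z_1,x_1]\cup[x_2,x_2+z_2],\quad z_1+z_2\le(z-\ell)_+,
\end{equation}
for some $z_1,z_2\ge0$. Indeed, such a heading $x<x_1$ has $x_2-x<z$, and such a heading $x'>x_2$ has $x'-x_1<z$. If both exist, follow the path from the piece until it first meets $x$ or $x'$. One of the two excursions then reaches the heading of the other, so $x'-x<z$. Note also that
\begin{equation}\label{eq:super}
(e^{az_1}-1)+(e^{az_2}-1)\le e^{a(z_1+z_2)}-1 .
\end{equation}

Deleting a rest changes no height. By \eqref{eq:shadow} with $\ell=0$ and \eqref{eq:super}, it reduces $\Phi$ by at most $\beta$ times its duration. We may therefore assume that $R=0$. The path then consists of \emph{legs}, i.e., maximal monotone pieces, and we use induction on their number. A path with no legs has $\Phi=0$. A path with two legs of length $\ell$ has $\Phi=2a\int_0^\ell\widehat G\le2\alpha\ell$, because $\widehat G$ is nondecreasing.

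Otherwise, choose a shortest leg. Say that it descends from $x_2$ to $x_1$ and has length $\ell$. Both neighboring legs cover $[x_1,x_2]$, so we can replace the three legs by one ascending leg. This reduces $V$ by $2\ell$, and has the following effects.
\begin{itemize}
\item At $x\in(x_1,x_2)$, two excursions disappear and the others are unchanged. The two have values $\widehat G(x_2-x)$ and $\widehat G(x-x_1)$.
\item At a heading at distance $y$ outside $[x_1,x_2]$, the excursion containing the leg keeps its height. If it is low, its value falls by $e^{ay}G_0(\ell)$.
\end{itemize}
By \eqref{eq:shadow} and \eqref{eq:super}, $\Phi$ falls by at most
\begin{equation}\label{eq:drop}
2a\int_0^\ell\widehat G+G_0(\ell)\big(e^{a(z-\ell)_+}-1\big).
\end{equation}
If $\ell\ge z$, this is at most $2\alpha\ell$. If $\ell<z$, then $a\int_0^\ell\widehat G=G_0(\ell)-2b\ell$, and hence
\begin{align*}
a\int_0^\ell\widehat G&+G_0(\ell)(e^{a(z-\ell)}-1)\\
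&=\frac{2b}{a}e^{az}(1-e^{-a\ell})-2b\ell\le2b\beta\ell\le aW\ell .
\end{align*}
Moreover, since $\ell\le L/2$,
\[
a\int_0^\ell\widehat G\le\ell\,\frac{2a}{L}\int_0^{L/2}\widehat G=(2\alpha-aW)\ell .
\]
Adding these two bounds shows that \eqref{eq:drop} is again at most $2\alpha\ell$. This proves \eqref{eq:Phi}. \qed
\end{proof}

When $P<2W$, the sweep loses intruders only near the edges. The second bound treats these zones separately.

\begin{lemma}\label{lem:short}
Let $0<z<L/2$ satisfy
\begin{equation}\label{eq:hyp}
G_0(z)+(1+aW)(L-2z)\le W.
\end{equation}
Let $\alpha=(G_0(z)-2z)/L$ and $\beta=e^{az}-1$. Then $\beta\le\alpha$, and every schedule satisfies
\[
Q\le a(L-2z)T+\alpha V+\beta R+O(\varepsilon T).
\]
\end{lemma}
\begin{proof}
Put $\psi(x)=(e^{a(z-x)}-1)_+$, and let $\eta$ be its mean over $[0,L/2]$. Then $\psi(0)=\beta$, both $\psi$ and $|\psi'|$ are nonincreasing, and $|\psi'|=a(1+\psi)$ on $[0,z)$. Direct integration gives $\alpha=\eta+\beta W/L$.

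We first claim that
\begin{equation}\label{eq:key}
\beta+aW(\beta-\eta)\le\alpha ,
\end{equation}
which in particular gives $\beta\le\alpha$. The claim is equivalent to $(1+aW)L(\beta-\eta)\le\beta W$. Since $|\psi'|\ge a$ on $[0,z)$, we have $\int_0^z(\beta-\psi)\le\beta^2/(2a)$. Hence
\[
L(\beta-\eta)=2\int_0^{L/2}(\beta-\psi)\le\beta\Big(\frac\beta a+L-2z\Big).
\]
The claim now follows from $(1+aW)\beta/a\le G_0(z)$ and \eqref{eq:hyp}.

By \eqref{eq:disc}, the service time at headings in $(z,L-z)$ is at most $a(L-2z)T+O(\varepsilon T)$. Let $Q_0$ be the service time at headings in $[0,z]$. Let $V_0$ and $R_0$ be the turning and resting times at headings below $L/2$. We show that
\begin{equation}\label{eq:half}
Q_0\le\alpha V_0+\beta R_0+O(\varepsilon T).
\end{equation}
Adding the same bound for the other edge proves the lemma.

Let $M(x)$ be the time spent below $x$. Let $S(x)$ be the sum of $\overline{g_\xi}$ over the excursions above $x$. Then $\sum_{\xi\in X(x)}\overline{g_\xi}\le M(x)+S(x)$. The function $(1+\psi)\mathbf 1_{[0,z]}$ is a nonnegative mixture of indicators of intervals $[0,x]$, so Lemma~\ref{lem:exc}(i) yields
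\[
Q_0+\int\psi(\gamma)\,dQ\le\int_0^z|\psi'|(M+S)\,dx+O(\varepsilon T).
\]
Also $\int_0^z|\psi'|M\,dx=\int\psi(\gamma)\,dt$. The terms in $dQ$ cancel, leaving
\begin{equation}\label{eq:Q0}
Q_0\le\int\psi(\gamma)(dV+dR)+\int_0^z|\psi'|S\,dx+O(\varepsilon T).
\end{equation}

Each crossing of a heading $x<L/2$ is an endpoint of exactly one excursion above $x$. Call that excursion \emph{deep} if it reaches $L/2$, and \emph{shallow} otherwise. Split $V_0=V_1+V_2$ according to whether the turret is making a crossing of the deep or the shallow kind.

\emph{Deep excursions.} Their number $n(x)$ is nondecreasing in $x$, and $V_1=2\int_0^{L/2}n$. Use $\overline{g_\xi}\le W$. These excursions and the turning time $V_1$ then contribute at most
\[
\int_0^{L/2}n(x)\big(2\psi(x)+W|\psi'(x)|\big)dx
\]
to \eqref{eq:Q0}. The factor in parentheses is nonincreasing and has mean $2\alpha$ over $[0,L/2]$. By Chebyshev's integral inequality, the contribution is at most $\alpha V_1$.

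\emph{Shallow excursions and rests.} Bound each shallow excursion by \eqref{eq:crude}. The error terms total $O(\varepsilon T)$ by \eqref{eq:err}. All turning inside a shallow excursion belongs to $V_2$. An instant of $V_2$ or $R_0$ at heading $y$ has weight $\psi(y)$ in the first term of \eqref{eq:Q0}. Through the terms $V_\xi+R_\xi$, it has further weight at most $\int_0^y|\psi'|=\beta-\psi(y)$. These contributions total at most $\beta(V_2+R_0)$.

It remains to bound the terms $2aWh_\xi$. Group the shallow excursions by the first instant at which they reach their maximum. The headings of the excursions in one group fill an interval $(x_1,x_2)$, with one excursion of height $x_2-x$ at each $x$. The lengths $\ell=x_2-x_1\le L/2$ of these intervals sum to $V_2/2$. Since $|\psi'|$ and $\psi$ are nonincreasing,
\begin{align*}
\int_{x_1}^{x_2}|\psi'(x)|(x_2-x)\,dx&\le\int_0^\ell|\psi'(x)|(\ell-x)\,dx\\
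&=\int_0^\ell(\beta-\psi)\le\ell(\beta-\eta).
\end{align*}
The height terms therefore contribute at most $aW(\beta-\eta)V_2$. By \eqref{eq:key}, the total coefficient of $V_2$ is at most $\alpha$. This proves \eqref{eq:half}. \qed
\end{proof}

\subsection{The offline bound}
Every periodic sweep meets one of these bounds, or the trivial bound, with equality.

\begin{proposition}\label{prop:support}
For each $d\ge0$ there are $\kappa\ge0$ and $\alpha\ge\beta\ge0$ such that every schedule satisfies
\begin{equation}\label{eq:linear}
Q\le\kappa T+\alpha V+\beta R+O(\varepsilon T),
\end{equation}
with a constant that may also depend on $d$, and such that
\begin{equation}\label{eq:tight}
P-2L-2d=\kappa P+2\alpha L+2\beta d .
\end{equation}
\end{proposition}
\begin{proof}
There are three cases.

\textbf{Case 1 ($P\le W+d$):} Here $G\le W$, so the right side of \eqref{eq:work} is $aLP$. Take $\kappa=aL$ and $\alpha=\beta=0$, and apply \eqref{eq:disc} to the whole input.

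\textbf{Case 2 ($P\ge2W$):} Let $z$ be the least $y\ge0$ with $G(y)\ge W$. Then $z\le L/2$, since $G(L/2)=P/2$. If $z>0$, then \eqref{eq:edge} holds on $[0,z]$, so $G_0(z)\le W$. Apply Lemma~\ref{lem:long} and take $\kappa=0$. We have $\overline G=\widehat G+de^{ay}\mathbf 1_{y<z}$, so \eqref{eq:work} gives \eqref{eq:tight}.

\textbf{Case 3 ($W+d<P<2W$):} Define $z\in(0,L/2)$ by $G(z)=P-W$. Then \eqref{eq:edge} holds on $[0,z]$, and $G'=2+aP$ on $[z,L-z]$. Thus
\[
W=G(L-z)=G(z)+(2+aP)(L-2z),
\]
which implies \eqref{eq:hyp}. Apply Lemma~\ref{lem:short} and take $\kappa=a(L-2z)$. Finally, $P-2L-2d=\int_0^L(G'-2)$. The interval $[z,L-z]$ contributes $\kappa P$ to this integral. Each of the other two intervals contributes $G(z)-d-2z=\beta d+\alpha L$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For every input, $m_{\mathcal O}\le\lambda T\,(F^*+O(\varepsilon))$.
\end{theorem}
\begin{proof}
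Take $d=d^*$, and put $Q^*=\mu F^*T$ and $V^*=2LT/P$. Substitute $R=T-Q-V$ in \eqref{eq:linear} and subtract $T/P$ times \eqref{eq:tight}. This gives
\begin{equation}\label{eq:front}
(1+\beta)(Q-Q^*)\le(\alpha-\beta)(V-V^*)+O(\varepsilon T).
\end{equation}
Suppose that $Q>Q^*$. If $d^*=0$, then $Q+V\le T=Q^*+V^*$, so $V\le V^*$. If $d^*>0$, then $\mathcal E(d^*)=E$ by continuity. The budget \eqref{eq:budget} then gives $c_1(Q-Q^*)+c_2(V-V^*)\le0$ with $(c_1,c_2)\ne(0,0)$, and again $V\le V^*$. In both cases \eqref{eq:front} gives $Q\le Q^*+O(\varepsilon T)$. Divide by $\Delta=\mu/\lambda$. \qed
\end{proof}

\section{Online Algorithms for P2}\label{sec:online}
\subsection{Sweep and Dwell (SaD)}
The turret first turns to an edge and then repeats two steps.
\begin{enumerate}
\item Turn to the opposite edge at full speed. At each heading, stop to capture every remaining intruder there whose window is open.
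\item Rest for time $d^*$.
\end{enumerate}
It stops for good if its next action would violate \eqref{eq:budget}. When $d^*=0$ and there is no budget, this is Algorithm SiT of \cite{source}, which needs no knowledge of $\lambda$.

\begin{lemma}\label{lem:sad}
For every input, $m_{\mathrm{SaD}}\ge\lambda T\,(F^*-O(\varepsilon))$.
\end{lemma}
\begin{proof}
Write $d=d^*$, and ignore the budget for now. Call the $j$th execution of Step 1 leg $j$. Let $t_j(x)$ be the time at which it crosses $x$, and put $t_0=-\infty$. Intruder $(x,s)$ is captured on leg $j$ if and only if
\[
\max\{t_{j-1}(x),\,t_j(x)-W\}<s\le t_j(x),
\]
except possibly on the boundary curves of this region. These curves are the graphs of leg $j-1$, of leg $j$, and of leg $j$ shifted by $W$. The intruders captured on leg $j$ over an interval of headings are therefore those in a simple set.

Measure $y$ from the edge at which leg $j$ starts. Let $g_j(y)$ be the time since the previous crossing of that heading, and put $\tau_j=1+a\overline{g_j}$. By \eqref{eq:disc}, leg $j$ spends time
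\begin{equation}\label{eq:legtime}
\int_J\tau_j(y)\,dy\pm\delta_j
\end{equation}
on any interval $J$. Here $\delta_j=\mu\sum\epsilon_i$, summed over those $B_i$ that contain a time within $W$ of the leg. Every leg lasts at least $L$, and no window is open after $T+W$. Summing over the legs begun by time $T$ therefore gives $\sum_j\delta_j=O(\varepsilon T)$.

Put $\tau=1+a\overline G$. By Lemma~\ref{lem:profile},
\[
G(y)=d+\int_0^y\tau+\int_{L-y}^L\tau .
\]
For $j\ge2$, $g_j$ satisfies the same identity with $\tau_j$ in the first integral and $\tau_{j-1}$ in the second, up to an error $\delta_{j-1}+\delta_j$. Define
\[
u_j=\operatorname*{ess\,sup}_y\Big|\frac{\tau_j}{\tau}-1\Big|,\qquad
\zeta=\big(|g_j-G|-u_{j-1}G\big)_+ .
\]
Truncation at $W$ is concave, nondecreasing and $1$-Lipschitz, and it fixes $0$. Hence $|\overline{g_j}-\overline G|\le u_{j-1}\overline G+\zeta$, and so
\begin{equation}\label{eq:contract}
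|\tau_j-\tau|\le\frac{aW}{1+aW}\,u_{j-1}\tau+a\zeta .
\end{equation}
Subtracting the two identities now gives
\[
\zeta(y)\le a\int_0^y\zeta+\delta_{j-1}+\delta_j .
\]
By Gr\"onwall's inequality and \eqref{eq:contract},
\[
u_j\le\frac{aW}{1+aW}\,u_{j-1}+ae^{aL}(\delta_{j-1}+\delta_j).
\]
Since $u_1\le aW$, it follows that $\sum_ju_j=O(\varepsilon T)$.

By \eqref{eq:legtime}, leg $j$ and the following rest last $P/2+O(u_j+\delta_j)$. Uniformly for $t\le T$, the number of legs completed by time $t$ is thus $2t/P+O(\varepsilon T)$. Each uses turning time $L$ and resting time $d$, and the remaining time is service. So the service time up to $t$ is $\mu F^*t+O(\varepsilon T)$, and the energy used is at most $Et+O(\varepsilon T)$. The budget therefore lasts until time $T-O(\varepsilon T)$, and the claim follows. \qed
\end{proof}

We next bound the discrepancy of a \emph{Poisson raid}, in which intruders arrive at rate $\lambda$ with independent uniform headings. We use the theorem of Leighton and Shor \cite{ls}. It states that, for a perfect square $n>1$, with probability at least $1-1/n$, $n$ independent uniform points in the unit square can be matched to the regular $\sqrt n\times\sqrt n$ grid with all distances $O(n^{-1/2}\log^{3/4}n)$.

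\begin{lemma}\label{lem:poisson}
A Poisson raid has
\[
\mathbb E[\varepsilon]=O(\lambda^{-1/2}\log^{3/4}\lambda+1/T).
\]
\end{lemma}
\begin{proof}
Rescale $B_i$ to the unit square and condition on its number $n$ of points. Discard $O(\sqrt n)$ of them at random to leave a perfect square, and match the rest to the grid cells. The boundary of a simple set is covered by five curves of bounded length. Only $O(\sqrt n\log^{3/4}n)$ cells therefore lie within the matching distance of it. Every other cell lies on the same side of the boundary as its matched point. Failure of the matching contributes $O(1)$ to the expected counting error. Finally, $\mathbb E|n-\lambda|\le\sqrt\lambda$. \qed
\end{proof}

Theorem~\ref{thm:upper} and Lemmas~\ref{lem:sad} and~\ref{lem:poisson} together give the main result.

\begin{theorem}\label{thm:main}
Let $\theta<\pi$, $r>\rho$ and $r+\Delta v\le1$. Fix $L$, $W$, the load $\mu>0$ and the energy parameters. For every input of discrepancy $\varepsilon$,
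\[
F^*-O(\varepsilon)\le\frac{m_{\mathrm{SaD}}}{\lambda T}\le\frac{m_{\mathcal O}}{\lambda T}\le F^*+O(\varepsilon).
\]
For a Poisson raid, the expectations of both fractions equal
\[
F^*+O(\lambda^{-1/2}\log^{3/4}\lambda+1/T).
\]
\end{theorem}

\begin{corollary}
Under the same assumptions and without an energy budget, SiT has competitive ratio $1+O(\varepsilon)$ on the inputs of discrepancy at most $\varepsilon$, as $\varepsilon\to0$. Its limiting capture fraction is $1$ if $w(1-\mu)\ge2$, and is given by \eqref{eq:closed} otherwise.
\end{corollary}

\subsection{Gated Sweep (GaS)}
We now drop the energy budget and allow arbitrary headings. Following \cite{cruz}, call an input \emph{$(\sigma,\lambda)$-bounded} if at most $\sigma+\lambda t$ intruders are released in any time interval of length $t$.

Algorithm GaS uses the gating rule familiar from disk scheduling \cite{ckr}. Divide time into frames of length $W/2$. In the first frame, turn to an edge. In each later frame, cross the cone once, capture exactly the intruders whose windows opened in the preceding frame, and then wait for the frame to end.

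\begin{theorem}\label{thm:worst}
Let $\theta<\pi$, $r>\rho$ and $r+\Delta v\le1$, and suppose that there is no energy budget.

(i) If
\begin{equation}\label{eq:threshold}
v\le\frac{\omega(r-\rho)(1-\lambda\Delta)}{4\theta+2\sigma\Delta\omega},
\end{equation}
then GaS allows no breach on any $(\sigma,\lambda)$-bounded input.

(ii) Fix $L$, $W$ and $\mu$ with $v>\omega(r-\rho)(1-\mu)/(4\theta)$. Then $F(0)<1$, and there is a $(1,\lambda)$-bounded input on which every algorithm, online or offline, loses a fraction at least $1-F(0)-O(\lambda^{-1/2}+1/T)$ of the intruders.
\end{theorem}
\begin{proof}
(i) Condition \eqref{eq:threshold} is equivalent to
\[
L+\Delta(\sigma+\lambda W/2)\le W/2 .
\]
Each crossing, including its captures, therefore fits in its frame. Every lock-on occurs within time $W$ after the window opens.

(ii) The hypothesis is $w(1-\mu)<2$, so $F(0)<1$. Put $k=\lceil\sqrt\lambda\rceil$. For $0\le j<\lambda T$, place intruder $j$ at
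\[
(x,s)=\big(L(j\bmod k)/k,\ j/\lambda\big).
\]
This input is $(1,\lambda)$-bounded. It has one point in each cell of a grid whose cells have area $L/\lambda$ and diameter $O(\lambda^{-1/2})$. Hence $\varepsilon=O(\lambda^{-1/2}+1/T)$. Apply Theorem~\ref{thm:upper}, noting that only $O(\lambda)$ captures can be completed after time $T$. \qed
\end{proof}

The two conditions meet as $\lambda\to\infty$ with $\mu$ fixed, $\sigma\ge1$ and $\sigma\Delta\to0$. In this limit, neither advance knowledge of the input nor uniformly random headings raises the critical speed for perfect defense. The guarantee for SiT in \cite{source} requires $v\le\omega(r-\rho)/(4\theta+(N-1)\Delta\omega)$, whereas \eqref{eq:threshold} does not depend on the total number $N$ of intruders.

\subsection{Numerical Observations}
Table~\ref{tab:F} lists values of the limiting optimum without an energy budget. The parameters $\theta,\omega,r,\rho$ and $v$ enter only through $w=\omega(r-\rho)/(2\theta v)$. Doubling the turning speed is thus worth exactly as much as doubling the reach $r-\rho$ beyond the perimeter.

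\begin{table}[h]
\centering
\caption{Optimal capture fraction $F(0)$}
\label{tab:F}
\begin{tabular}{c|cccc}
 & $w=0.5$ & $w=1$ & $w=2$ & $w=4$\\ \hline
$\mu=0.5$ & 0.365 & 0.578 & 0.822 & 1\\
$\mu=1$ & 0.312 & 0.459 & 0.610 & 0.743\\
$\mu=2$ & 0.240 & 0.320 & 0.388 & 0.435
\end{tabular}
\end{table}

Lemma~\ref{lem:long} with $z=0$ gives the elementary bound $\min\{1,w/(1+\mu w)\}$, which ignores the cost of reversing direction. At $\mu=0.5$ and $w=2$, this bound equals $1$. In fact, even an offline turret must let about $18\%$ of the intruders breach.

\section{Conclusion and Future Directions}\label{sec:conc}
We determined the limiting optimal capture fraction of a turret with finite range, service time and energy against dense uniform raids. A sweep with pauses at the edges attains it online, and no offline schedule does asymptotically better. Without an energy budget, the resulting threshold for perfect defense also holds against a rate-limited adversary with small bursts.

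Our proofs use the uniform spread of the raid, and the optimal schedule for a general distribution of headings remains open. Other open questions are the fraction that can be guaranteed against arbitrary headings above the critical speed, the exact order of the Poisson error term, and the extension to several turrets.

\end{document}
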